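\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Ent}{\operatorname{Ent}}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\medskip}

\begin{document}
\title{The Long-Run Price of Model Uncertainty\\ in Stochastic Mean-Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the long-run average control of a nonlinear mean-field diffusion when the law entering the drift is uncertain. As in the game of Agram and {\O}ksendal, an opponent replaces the true law $M(t)$ by a random measure $\mu(t)$ and pays $\theta\|\mu(t)-M(t)\|^2$. The controller sees only the path of the state. We work on the $d$-dimensional torus, with additive Brownian noise and an additive control of quadratic cost. As functions on a Hilbert space of measures, the drift is $C^{1,1}$ and the remaining cost is Lipschitz.\medskip

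\noindent With no convexity, monotonicity or stability assumption, we prove that the uncertainty costs at most $C/\log\theta$ per unit time, and that $N$ agents who never observe each other come within $C/\log N$ of a central planner. Both orders are exact for every model in which a linearly unstable stationary law satisfies a strict sufficient maximum principle. For such models in dimension $d\geq2$, these orders are attained by a time-periodic drift field, which uses neither memory nor any measurement of the law.\medskip

\noindent As an application we find the order of the cost of keeping supercritical Kuramoto oscillators desynchronized without observing the population.
\end{abstract}

\paragraph{MSC(2020):} 49N80, 93E20, 93B35, 93A14, 60H30.

\paragraph{Keywords:} Mean-field control; model uncertainty; measure-valued control; partial information; long-run average cost; decentralized control; Kuramoto model.

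\section{Introduction}

A mean-field model lets an agent compute the distribution of the population instead of observing it. Agram and {\O}ksendal \cite{AO} asked what becomes of optimal control when this distribution is not trusted. In their game the coefficients depend on a random measure $\mu(t)$ chosen by an opponent, who is penalized for moving it away from the true law $M(t)$ of the state.

On a fixed time interval, a small error in the law has a small effect. In the long run the error is fed back through the mean field. The optimal law process may be unstable, and it need not even be stationary \cite{Ma}. A controller who sees a single noisy path cannot detect the error while it is small. It is then unclear whether the nominal value survives any uncertainty at all. The same doubt applies to $N$ agents, whose empirical measure is never exactly the computed law.

We answer this question for the equation
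\[
dX(t)=[b(X(t),\mu(t))+u(t,X)]dt+dB(t)
\]
on the torus, with cost rate $\frac12\E|u|^2+F(M(t))$, where $b$ is $C^{1,1}$ and $F$ is Lipschitz in the measure. Let $V_0$ be the long-run value without uncertainty, $V(\theta)$ the value when the opponent pays $\theta\|\mu-M\|^2$, and $V^N$ the value for $N$ agents who see only their own paths.

\begin{itemize}
\item For every such model, $V(\theta)\leq V_0+C/\log\theta$ and $V^N\leq V_0+C/\log N$ (Theorem \ref{upper}). The proof constructs one manoeuvre of bounded cost which squares the error in the law, in all directions at once. It need only be performed once in a logarithmically long time.
\item For $d\geq2$, both values still tend to $V_0$ if only time-periodic Markov controls $\alpha(t,X(t))$ are allowed. The logarithmic rates persist if a sufficiently regular stationary or periodic regime is optimal (Theorem \ref{markov}). For the Fokker--Planck equation such a control is a pure open-loop forcing.
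\item If a stationary law satisfies a strict sufficient maximum principle and is linearly unstable, then no control improves the order $1/\log\theta$ or $1/\log N$, however it uses its past. If that law is linearly stable, the losses are polynomially small (Theorem \ref{lower}).
\end{itemize}

Unlike \cite{AO}, we do not treat jumps or controlled volatility. We do not identify the best constants, and we leave open whether memory is needed for $d=1$.

On finite horizons, the convergence of $N$-agent control problems was proved by Lacker \cite{La}. See Munoz \cite{Mu} for optimal rates, Jackson and Lacker \cite{JL} for decentralized controls, and Delarue and Lavigne \cite{DL} for robust mean-field control. On infinite horizons, decentralized and robust controls for linear-quadratic models are constructed under stability conditions in \cite{HCM}, \cite{WZZ}, \cite{WHZ}. B\"auerle \cite{Ba} and Bayraktar and Kara \cite{BK} treat average costs in discrete time by vanishing discount, the latter under a bound on the Lipschitz constant of the dynamics. For restless bandits, stability appears as the global attractor condition of Weber and Weiss \cite{WW}, which Hong \textit{et al} \cite{HXCW} avoid with a centralized policy. Kalise, Moschen and Pavliotis \cite{KMP1}, \cite{KMP2} stabilize unstable McKean--Vlasov equilibria by feedback on measured moments of the population. No such measurement is available here.

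Several of our ideas have older sources. Periodic and deadbeat compensation is classical for linear plants \cite{KPT}. Turning an expanding direction into a contracting one at rare times is the mechanism of Ma\~n\'e and Bochi \cite{Bo}. Strong persistent stirring is known to speed up relaxation \cite{CKRZ}; our stirring has vanishing average energy. We also use conditioning to remove correlations, as in \cite{RT}, and Efron's symmetrization of self-normalized sums \cite{Ef}.

\section{A weighted Sobolev space of measures on the torus}

Let $\T=(\mathbb{R}/2\pi\mathbb{Z})^d$, let $\cP$ be the set of probability measures on $\T$, and let $\lambda\in\cP$ be the uniform law. Densities are taken with respect to $\lambda$, and $\la\varphi,\rho\ra=\int\varphi\,d\rho$.

\begin{definition}
Fix weights $\omega_k=\omega_{-k}>0$, $k\in\mathbb{Z}^d$, with $\sum_k\omega_k(1+|k|)^2<\infty$. The Hilbert space $\mathcal{M}$ is the completion of the signed measures on $\T$ for the norm
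\[
\|\rho\|^2=\textstyle\sum_k\omega_k|\la e^{ik\cdot x},\rho\ra|^2 .
\]
\end{definition}

The weights $\omega_k=e^{-|k|^2}$ give the periodic version of the space of \cite{AO}. We also use
\[
|\rho|=\sup_{\|\varphi\|_\infty\leq1}|\la\varphi,\rho\ra|,\qquad |\rho|_*=\sup_{\|\varphi\|_{C^1}\leq1}|\la\varphi,\rho\ra| .
\]
Then $\|\rho\|\leq C|\rho|_*\leq C|\rho|$, the set $\cP$ is compact for $|\cdot|_*$, and $x\mapsto\delta_x$ is a $C^1$ map into $\mathcal{M}$.

For a complex random variable $Y$ and a random probability measure $m$ put
\[
\sd(Y)=(\E|Y-\E Y|^2)^{1/2},\qquad \sd(m)=\sup_{\|\varphi\|_{C^1}\leq1}\sd\la\varphi,m\ra\leq1 .
\]
The Hilbert structure allows the supremum to stay outside the expectation. Indeed, summing over $k$ gives
\begin{equation}\label{hs}
\E\|m-\E m\|^2\leq C\sd(m)^2 .
\end{equation}

Throughout the paper we assume the following.
\begin{description}
\item[(A)] The map $m\mapsto b(m)=b(\cdot,m)$ from $\mathcal{M}$ to $C^1(\T;\mathbb{R}^d)$ is Fr\'echet differentiable, and its derivative $b'$ is Lipschitz on $\cP$. The function $F:\cP\to[0,\infty)$ is Lipschitz for $\|\cdot\|$.
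\end{description}

\begin{example}
Every drift $b(x,m)=\int\beta(x,y)m(dy)$ with smooth $\beta$ satisfies (A) for the weights $\omega_k=(1+|k|)^{-d-3}$. If $\beta$ is a trigonometric polynomial, any weights will do.
\end{example}

\section{Preliminaries}

Constants $C,c>0$ may depend on the model, but not on $\theta$, $N$, $\eps$ or the time horizon.

\subsection{Controls and scenarios}

\begin{itemize}
\item A \emph{control} is a progressively measurable map $u:[0,\infty)\times C([0,\infty);\T)\to\mathbb{R}^d$ whose \emph{energy} $\int_0^T|u|^2dt$ is a bounded function of the path for each $T$. It is \emph{Markov} if $u(t,X)=\alpha(t,X(t))$.
\item A \emph{scenario} for $u$ is a weak solution, on any filtered probability space, of
\begin{equation}\label{sde}
dX(t)=[b(X(t),\mu(t))+u(t,X)]dt+dB(t),
\end{equation}
where $\mu$ is a progressively measurable $\cP$-valued process. Its \emph{law process} is $M(t)=\mathcal{L}(X(t))$ and its \emph{cost} is
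\[
\cC_T=\E\textstyle\int_0^T\{\frac12|u(t,X)|^2+F(M(t))\}dt .
\]
\item A scenario is \emph{$\eps$-consistent} if $\mu$ is deterministic and $\|\mu(t)-M(t)\|\leq\eps$ for all $t$. A $0$-consistent scenario is called \emph{nominal}.
\end{itemize}

For deterministic $\mu$ and a given initial law, \eqref{sde} has a unique weak solution by Girsanov's theorem. We use two standard facts about the relative entropy $\Ent$, which go back to F\"ollmer (see \cite{Le}).
\begin{description}
\item[(E1)] If $\Ent(Q|P)<\infty$ and $B$ is a $P$-Brownian motion, then $B=\tilde B+\int\gamma\,dt$, where $\tilde B$ is a $Q$-Brownian motion and $\E_Q\int|\gamma|^2dt\leq2\Ent(Q|P)$.
\item[(E2)] Let $dX=(\beta(t,X)+w(t))dt+dB$, where $\beta$ has bounded energy and $w$ is adapted. The entropy of the law of $X$, relative to that of the solution with $w=0$ and the same initial law, is at most $\frac12\E\int|w|^2dt$.
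\end{description}

\subsection{The response of the law process}

For a deterministic vector field $\xi_t(x)$ put $[\xi]_t=(\int_0^t\|\xi_s\|_\infty^2ds)^{1/2}$. The next two lemmas hold uniformly over all controls.

\begin{lemma}\label{hell}
Consider two scenarios with the same control and initial law and with deterministic $\mu,\mu'$. Let $D=[b(\mu')-b(\mu)]_t$. For every square integrable function $f$ of the path up to time $t$,
\[
|\E'f-\E f|\leq D\,\big(\tfrac12\E|f|^2+\tfrac12\E'|f|^2\big)^{1/2}.
\]
In particular $|M'(t)-M(t)|\leq D$.
\end{lemma}

\begin{proof}
Let $\xi=b(\mu')-b(\mu)$ and let $Z$ be the Girsanov density. Then $\sqrt Z$ is an exponential martingale times $\exp(-\frac18\int_0^t|\xi_s(X(s))|^2ds)$. Hence $\E(\sqrt Z-1)^2\leq2-2e^{-D^2/8}\leq D^2/4$. Apply the Cauchy--Schwarz inequality to $\E[f(\sqrt Z+1)(\sqrt Z-1)]$.
\end{proof}

By Lemma \ref{hell} and Picard iteration, for each control, initial law, point $x_0$ and measurable $h:[0,\infty)\to[0,1]$, there is a unique scenario with $\mu=(1-h)M+h\delta_{x_0}$. In particular the nominal scenario exists and is unique.

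Fix a control and an initial law $\nu$, with nominal law process $\bar m$. Let $\E_a$ refer to \eqref{sde} with $\mu=\bar m$ and $X(0)=a$, and let $p_t(a)$ be the corresponding law of $X(t)$. Define signed measures by
\[
\la\varphi,\chi_t(a)\xi\ra=\E_a\big[\varphi(X(t))\textstyle\int_0^t\xi_s(X(s))\cdot dB(s)\big],\qquad \chi_t\xi=\int\chi_t(a)\xi\;\nu(da).
\]
Their total variation is at most $[\xi]_t$. So the linear Volterra equation
\begin{equation}\label{volt}
K_t(a)=p_t(a)-\bar m(t)+\chi_t\beta(a),\qquad\beta_s(a)=b'(\bar m(s))K_s(a),
\end{equation}
has a unique locally bounded solution. It satisfies $|K_t(a)|\leq e^{C(1+t)}$ and, by uniqueness, $\int K_t(a)\nu(da)=0$. The \emph{response} is the operator $K_t\rho=\int K_t(a)\rho(da)$ on signed measures of total mass zero.

\begin{lemma}\label{resp}
Consider an $\eps$-consistent scenario, $\eps\leq1$, with initial law $m$, and put $r=|m-\nu|$. Then, with $C$ independent of the control and of $\nu$,
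\begin{align}
|M(t)-\bar m(t)|&\leq e^{C(1+t)}(r+\eps),\label{lip}\\
|M(t)-\bar m(t)-K_t(m-\nu)|&\leq e^{C(1+t)}(r^2+\eps).\label{quad}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi=b(\mu)-b(\bar m)$. By Lemma \ref{hell}, $|M(t)-\bar m(t)|\leq r+[\xi]_t$. Also $\|\xi_s\|_\infty\leq C(\eps+|M(s)-\bar m(s)|)$. Squaring and using Gronwall's lemma gives \eqref{lip}, and the same bound for $[\xi]_t$.

The Girsanov density satisfies $Z_t-1-\int_0^t\xi\cdot dB=\int_0^t(Z_s-1)\xi\cdot dB$. The $L^1$ norm of this variable is at most $C[\xi]_t^2$: use the right side if $[\xi]_t\leq1$ and the left side otherwise. Therefore
\[
M(t)=\bar m(t)+\textstyle\int p_t(a)(m-\nu)(da)+\chi_t\xi+O(r[\xi]_t+[\xi]_t^2).
\]
By (A), $\xi=b'(\bar m)(M-\bar m)+O(\eps+|M-\bar m|^2)$. Integrate \eqref{volt} against $m-\nu$ and subtract. The left side $e(t)$ of \eqref{quad} then satisfies
\[
e(t)\leq C\big(\textstyle\int_0^te(s)^2ds\big)^{1/2}+e^{C(1+t)}(r^2+\eps),
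\]
and Gronwall's lemma applies again.
\end{proof}

We often specify a control by its \emph{nominal drift}, a bounded Borel field $c_t(a,x)$. Let $\bar m$ be the law process of $dX=c_t(X(0),X(t))dt+dB$ with $X(0)\sim\nu$. The control is then $c_t(X(0),X(t))-b(X(t),\bar m(t))$, and $\bar m$ is its nominal law process.

Let $P_t=e^{t\Delta/2}$ and $\cI[f]_t=-\int_0^tP_{t-s}\operatorname{div}f_s\,ds$. It\^o's formula for $P_{t-s}\varphi(X(s))$ gives
\begin{equation}\label{mild}
p_t(a)=P_t\delta_a+\cI[c(a)p(a)]_t,\qquad \chi_t(a)\xi=\cI[c(a)\,\chi(a)\xi+\xi\,p(a)]_t .
\end{equation}
The operator $P_t\operatorname{div}$ has norm at most $Ct^{-1/2}$, both in the supremum norm and in total variation. Hence these equations have unique bounded solutions, also when restarted at a later time.

If $c$ does not depend on $a$, the control is Markov and $\rho_t=K_t\rho$ solves
\begin{equation}\label{lin}
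\rho_t=P_t\rho+\cI[c\rho+(b'(\bar m)\rho)\,\bar m]_t .
\end{equation}
Thus the responses of successive Markov controls compose, and they depend continuously on $c$ in the supremum norm. For $t>0$, $K_t$ has range in $L^1$ and is compact in total variation. Indeed, deleting the part $s>t-\delta$ of $\cI$ leaves a smoothing operator and makes an error $O(\sqrt\delta)$.

Two positive $C^1$ densities $m_0,m_1$ are joined in unit time by the Markov \emph{transition}
\[
\bar m(t)=(1-t)m_0+tm_1,\qquad c_t=\{\tfrac12\nabla\bar m(t)-\nabla\Delta^{-1}(m_1-m_0)\}/\bar m(t).
\]

\section{The long-run model uncertainty control problem}

The initial states in the following two problems are fixed, and none of our bounds depends on them.

\begin{problem}
For $\theta>0$, find
\[
V(\theta)=\inf_u\ \sup_{\text{scenarios}}\ \limsup_{T\to\infty}\frac1T\Big\{\cC_T-\theta\,\E\int_0^T\|\mu(t)-M(t)\|^2dt\Big\}.
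\]
\end{problem}

Our upper bounds hold against all scenarios, while the lower bounds use only deterministic $\mu$. So the results do not depend on how much the opponent sees of the state.

\begin{problem}
Let $B^1,\dots,B^N$ be independent Brownian motions, and let
\[
dX^i(t)=[b(X^i(t),m^N(t))+u^i(t,X^i)]dt+dB^i(t),\qquad m^N(t)=\tfrac1N\textstyle\sum_i\delta_{X^i(t)} .
\]
Find the infimum $V^N$, over controls $u^1,\dots,u^N$, of
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Big\{\frac1{2N}\sum_i|u^i|^2+F(m^N(t))\Big\}dt .
\]
\end{problem}

We write $V^N_c$ for the centralized value, where each $u^i$ may depend on all $N$ paths.

A \emph{plan} on $[0,T]$ is a weak solution of $dX=[b(X,M(t))+\alpha(t)]dt+dB$, with $M(t)=\mathcal{L}(X(t))$, any initial law, and any adapted square integrable $\alpha$. Let $U_T$ be the infimum of the costs of plans. It is superadditive and at most $T\max F$. The value without uncertainty is
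\[
V_0=\lim_{T\to\infty}U_T/T=\sup_TU_T/T .
\]
Nominal scenarios are plans, so $V(\theta)\geq V_0$.

The next lemma shows that a finite population acts as a small uncertainty about the law. Its proof is in the Appendix.

\begin{lemma}\label{finite}
Run the $N$-agent system on $[0,L]$, $L\geq1$, with any initial law and centralized controls. Let $I$ be an independent uniform index. There is a random variable $\Xi$ with finitely many values such that, conditionally on $\Xi$, the process $X^I$ has law process $M^\Xi=\E[m^N|\Xi]$ and solves
\[
dX^I=[b(X^I,M^\Xi(t))+u^I+w(t)]dt+d\tilde B
\]
for a Brownian motion $\tilde B$. Moreover
\[
\E\textstyle\int_0^L\{|w|^2+\|m^N-M^\Xi\|^2\}dt\leq CN^{-2/(d+5)}\big(L+\E\int_0^L|u^I|^2dt\big).
\]
\end{lemma}

Both problems can now be reduced to deterministic scenarios.

\begin{definition}
An \emph{$\eps$-cycle with mean cost $\Lambda$} is a control on an interval $[0,L]$, $1\leq L\leq1/\eps$, with energy at most $L/\eps$ on every path, such that $\cC_L\leq L\Lambda$ in every $\eps$-consistent scenario, whatever the initial law.
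\end{definition}

\begin{lemma}\label{transfer}
Let $\eps$ be small, and restart such a cycle at the times $L,2L,\dots$ The resulting control shows that $V(\theta)\leq\Lambda+C\eps$ and $V^N\leq\Lambda+C\eps$ whenever $\theta,N\geq\eps^{-5(d+5)}$.
\end{lemma}

\begin{proof}
Let $X$ have law process $M$ and solve $dX=[b(X,M(t))+u(t,X)+w(t)]dt+dB$ on $[0,L]$. Put $\mathcal{W}=\E\int_0^L|w|^2dt$. We claim that
\begin{equation}\label{diss}
\cC_L\leq L(\Lambda+C\eps)+\eps^{-7}\mathcal{W}.
\end{equation}
If $\mathcal{W}>\eps^4$, this holds because $\cC_L\leq C\eps^{-2}$. Otherwise compare $X$ with the scenario which has the same initial law and $\mu=M$. By (E2) and Pinsker's inequality, the two path laws differ by at most $\eps^2$ in total variation. Hence that scenario is $\eps$-consistent, and the two costs differ by at most $CL\eps$. This proves \eqref{diss}.

In an arbitrary scenario, apply \eqref{diss} on each period with $w=b(X,\mu)-b(X,M)$. Since $|w|\leq C\|\mu-M\|$, the penalty absorbs the last term. For $N$ agents who all use the cycle, apply \eqref{diss} on each period conditionally on $\Xi$, and average. Lemma \ref{finite} bounds the expectations of $\mathcal{W}$ and of $\int_0^L\|m^N-M^\Xi\|^2dt$ by $CL\eps^9$. As $F$ is Lipschitz, the result follows.
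\end{proof}

All our cycles begin with the following step.

\begin{lemma}[Reset]\label{reset}
For small $\eps$ there is a Markov control, bounded by $C$ and of duration at most $C\log(1/\eps)$, at the end of which $|M-\lambda|\leq C\eps$ in every $\eps$-consistent scenario, whatever the initial law.
\end{lemma}

\begin{proof}
Identify $\T$ with $[-\pi,\pi)^d$. Take $u=-\Gamma x$ on $[0,\tau]$ and $u=0$ on $[\tau,2\tau]$, where $\tau\leq1$. The periodic function $|x|^2$ has only concave kinks. So the It\^o--Tanaka formula gives $\E|X(\tau)|^2\leq C(e^{-2\Gamma\tau}+1/\Gamma)\leq\tau/2$ for large $\Gamma=\Gamma(\tau)$.

If $b$ were absent on $[\tau,2\tau]$, the law of $X(2\tau)$ would therefore dominate the density $c\tau^{-d/2}\mathbf{1}_{|x|\leq\sqrt\tau}$ for every starting point. The mass $c_0$ of this density does not depend on $\tau$. By (E2), the presence of $b$ changes the law by $O(\sqrt\tau)$. For fixed $\mu$, the transition kernel thus contracts total variation by the factor $1-c_0+C\sqrt\tau$. Lemma \ref{hell} and \eqref{lip} now give, in the notation of Lemma \ref{resp},
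\[
|M(2\tau)-\bar m(2\tau)|\leq(1-c_0+C\sqrt\tau)|m-\nu|+C\eps .
\]
Fix $\tau$ so that the factor is less than $1$. The nominal map $\nu\mapsto\bar m(2\tau)$ then has a fixed point $\nu$, and $C\log(1/\eps)$ repetitions bring $M$ within $C\eps$ of it. Finish with one unit of time with nominal drift $0$, followed by the transition from $P_1\nu$ to $\lambda$, and use \eqref{lip}.
\end{proof}

The reset costs $O(\log(1/\eps))$, and \eqref{lip} guarantees its precision only for a time of the same order. Repeating it therefore does not prove that the loss vanishes. We need a correction whose cost stays bounded as $\eps\to0$.

\subsection{Controls with memory}

\begin{lemma}[Pulse]\label{pulse}
For every $\nu\in\cP$ there is a control on an interval $[0,t_*]$, $t_*\leq3$, bounded by $C$, such that every $\eps$-consistent scenario ($\eps\leq1$) with initial law $m$ satisfies
\[
|M(t_*)-\lambda|\leq C(|m-\nu|^2+\eps).
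\]
The constant does not depend on $\nu$.
\end{lemma}

\begin{proof}
By \eqref{quad}, it suffices to find a bounded nominal drift $c_t(a,x)$ with $\bar m(t_*)=\lambda$ and $K_{t_*}=0$. We take $t_*=\tau+2$ with $\tau$ small. Apart from the bound on the drift in Step 1, the constants below do not depend on $\tau$.

\emph{Step 1: forgetting the starting point.} Let $q_\tau$ be the heat kernel. On $[0,\tau]$ take
\[
c_t(a,\cdot)=\nabla\log P_{\tau-t}\big[1/q_\tau(\cdot-a)\big].
\]
This is bounded, and it is the drift of the Doob transform for which $p_\tau(a)=\lambda$ for all $a$.

\emph{Step 2: smoothing the remainder.} On $[\tau,\tau+1]$ take $c=0$, so that $p_t(a)=\bar m(t)=\lambda$. On this interval \eqref{volt} gives $|K_t(a)|^2\leq C\tau+C\int_\tau^t|K_s(a)|^2ds$. Hence $|K_t(a)|$, $\|\beta_t(a)\|_\infty$ and $[\beta(a)]_t$ are $O(\sqrt\tau)$ there. Put
\[
s^0(a,a')=\chi_{\tau+1}(a')\beta(a),\qquad k(a)=K_{\tau+1}(a)=\textstyle\int s^0(a,a')\nu(da').
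\]
By \eqref{mild}, restarted at $\tau$, these measures have densities bounded by $C\sqrt\tau$. They have total mass zero, and their integrals against $\nu(da)$ vanish.

\emph{Step 3: cancelling the remainder exactly.} Relabel the last unit of time as $[0,1]$. We shall force the response to equal $\tilde K_t(a)=(1-t)P_tk(a)$. Define on this interval
\[
\beta_t(a)=b'(\lambda)\tilde K_t(a),\qquad f_t(a)=\nabla\Delta^{-1}P_tk(a)-\beta_t(a).
\]
Both fields are $O(\sqrt\tau)$ uniformly, because $\nabla\Delta^{-1}$ has an integrable kernel. Both have zero integral against $\nu(da)$. By Duhamel's formula,
\begin{equation}\label{target}
\tilde K_t(a)=P_tk(a)+\cI[f(a)+\beta(a)]_t .
\end{equation}
Consider the following system for bounded Borel functions $c_t(a,x)$, $g_t(a,x)$, $s_t(a,a',x)$:
\begin{align}
c(a)&=f(a)-c(a)g(a)-\textstyle\int c(a')s(a,a')\nu(da'),\label{s1}\\
g(a)&=\cI\big[f(a)-\textstyle\int c(a')s(a,a')\nu(da')\big],\label{s2}\\
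s_t(a,a')&=P_ts^0(a,a')+\cI\big[c(a')s(a,a')+\beta(a)(1+g(a'))\big]_t.\label{s3}
\end{align}
Each term on the right is a given function of size $O(\sqrt\tau)$, or is bilinear in the unknowns, or is linear with a coefficient $O(\sqrt\tau)$. For small $\tau$ the right side is therefore a contraction of a ball of radius $C\sqrt\tau$ in the supremum norm. Fix such a $\tau$, and use the solution $c$ as the nominal drift.

By \eqref{s1} and \eqref{s2}, $g(a)=\cI[c(a)(1+g(a))]$. Uniqueness in \eqref{mild} gives first $p(a)=1+g(a)$ and then $\chi(a')\beta(a)=s(a,a')$.

Integrating \eqref{s3} against $\nu(da)$ gives a homogeneous linear equation, so $\int s(a,a')\nu(da)=0$. Then \eqref{s2} gives $\int g(a)\nu(da)=0$, that is, $\bar m=\lambda$ on this interval.

Finally, by \eqref{s2}, \eqref{s3} and \eqref{target},
\[
p_t(a)-\lambda+\chi_t\beta(a)=g_t(a)+\textstyle\int s_t(a,a')\nu(da')=P_tk(a)+\cI[f(a)+\beta(a)]_t=\tilde K_t(a).
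\]
So $\tilde K$ continues the solution of \eqref{volt}. It vanishes at the final time.
\end{proof}

\begin{theorem}[Upper bound]\label{upper}
Assume (A). For all $\theta\geq2$ and $N\geq2$,
\[
V_0\leq V(\theta)\leq V_0+\frac C{\log\theta},\qquad
V_0-CN^{-1/(d+5)}\leq V^N_c\leq V^N\leq V_0+\frac C{\log N}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a good plan starting from $\lambda$.} Let $T\geq1$ be an integer. Take a plan on $[0,n+T]$ with cost at most $(n+T)V_0+1$, and let $e_j$ be its cost on $[j,j+1]$. For large $n$, averaging over $0\leq s<n$ gives an $s$ with
\[
e_s+\textstyle\sum_{j=s}^{s+T-1}e_j\leq(T+1)V_0+1 .
\]
Let $Y$ be the part of the plan on $[s,s+T]$, shifted to $[0,T]$. Put $X(t)=Y(t)+(1-t)^+\zeta$, where $\zeta$ is independent and uniform on $[-\pi,\pi)^d$. This is a plan with initial law $\lambda$. Its control differs from that of $Y$ only on $[0,1]$, and by a bounded amount. The extra cost is at most $e_s+C$, so the total is at most $TV_0+C$.

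Project the control onto the filtration of $X$. This preserves the law process, which we call $\bar m$, and does not increase the cost. So we may assume that the control is a path functional $u(t,X)$.

\emph{Step 2: the block.} Let $\ell=\log(1/\eps)$ and $R=\eps^{-2/3}$, and let $T=\lfloor c\ell\rfloor$ with $c$ small. The \emph{block} is the control $u(t)\mathbf{1}\{\int_0^t|u|^2ds\leq R\}$ on $[0,T]$. Its scenario with $\mu=\bar m$ and initial law $\lambda$ agrees with the plan until the energy reaches $R$. That event has probability at most $CT/R$. So this scenario has a law process within $CT/R$ of $\bar m$, and its expected energy is at most that of the plan.

Now take any $\eps$-consistent scenario of the block with $|M(0)-\lambda|\leq C\eps$. Comparing both scenarios with the nominal one by \eqref{lip}, we get for small $\eps$
\begin{equation}\label{track}
|M(t)-\bar m(t)|\leq e^{C(1+T)}\eps^{2/3}\leq\eps^{1/2},\qquad t\leq T .
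\end{equation}
Let $f\leq R$ be the energy of the block. Changing the initial law from $\lambda$ to $M(0)$ changes $\E f$ by at most $CR\eps$. Changing $\bar m$ to $\mu$ then gives, by Lemma \ref{hell} and \eqref{track},
\[
\E'f-\E f\leq C(T\eps R)^{1/2}(\E f+\E'f)^{1/2}.
\]
Since $\E f\leq CT$, the right side tends to $0$ with $\eps$. Hence the block costs at most $TV_0+C$.

\emph{Step 3: the cycle.} Perform the reset. Then repeat $n=\lceil\ell\rceil$ times the block followed by the pulse for $\nu=\bar m(T)$. By \eqref{track} and Lemma \ref{pulse}, every block starts within $C\eps$ of $\lambda$. The total cost is at most $C\ell+n(TV_0+C)$, the length lies between $nT$ and $C\ell^2$, and the energy is at most $C\ell R$. This is an $\eps$-cycle with mean cost $V_0+C/\ell$. Lemma \ref{transfer} gives both upper bounds for large $\theta$ and $N$. For the remaining values, take $u=0$ and enlarge $C$.

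\emph{Step 4: the centralized value.} Take centralized controls with long-run cost $J\leq1+\max F$. By Lemma \ref{finite}, conditionally on $\Xi$ the process $X^I$ is a plan with control $u^I+w$. Averaging over $\Xi$ and using the Cauchy--Schwarz inequality, we get $U_L\leq L(J+CN^{-1/(d+5)})+o(L)$. Let $L\to\infty$.
\end{proof}

\subsection{Controls without memory}

The pulse needs the agent to remember its starting point. We now remove this need when $d\geq2$. We no longer annihilate the error, but stir it into directions which the dynamics will damp.

We use the following approximation theorem of Brenier and Gangbo \cite{BG}. If $d\geq2$, every measure-preserving Borel map of a $d$-dimensional cube into itself is an $L^2$ limit of time-one maps of smooth, compactly supported, divergence-free, time-dependent vector fields. The same therefore holds on $\T$.

\begin{lemma}[Stirring]\label{stir}
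Let $d\geq2$. Let $\rho_j\in L^1(\lambda)$ and $\varphi_i\in L^\infty(\lambda)$ be finitely many real functions, where the $\rho_j$ have mean zero. There is a bounded Markov control on some interval $[0,\tau]$ whose nominal law process from $\lambda$ is constant, and whose response satisfies $\la\varphi_i,K_\tau\rho_j\ra=0$ for all $i,j$.
\end{lemma}

\begin{proof}
We may assume that each family is linearly independent and has mean zero. Choose bounded functions with $\int\rho_j\rho^*_{j'}d\lambda=\delta_{jj'}$ and $\int\varphi_i\varphi^*_{i'}d\lambda=\delta_{ii'}$.

Write $x=(x_1,x')$. Since $d\geq2$, there are Borel functions $a_1,\dots,a_4$ of $x'$, with values in $\T$, which are independent and uniform under $\lambda$. Define measure-preserving maps $A,A'$ of $\T$ by
\[
(A(x),A'(x))=(a_1,a_3)\ \text{ if }0\leq x_1<\pi,\qquad (A(x),A'(x))=(a_2,a_4)\ \text{ otherwise}.
\]
For a matrix $y$ let $\Sigma_y$ be the shear
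\[
\Sigma_y(x)=\big(x_1+\tfrac\pi2(1-h_y(x')),\,x'\big),\qquad
h_y=\textstyle\sum_{i,j}y_{ij}\,(\varphi_i^*(a_3)-\varphi_i^*(a_4))(\rho_j^*(a_1)-\rho_j^*(a_2)).
\]
Fix $r_0>0$ such that $|h_y|\leq1$ for $|y|\leq r_0$. The square wave equal to $1$ on $[0,\pi)$ and $-1$ on $[\pi,2\pi)$ has correlation $1-2s/\pi$ with its shift by $s\in[0,\pi]$. Integrating first in $x_1$ and then using independence, we obtain for $|y|\leq r_0$
\begin{equation}\label{shear}
\int\varphi_i(A'\Sigma_yx)\,\rho_j(Ax)\,d\lambda
=\frac14\int h_y\,(\varphi_i(a_3)-\varphi_i(a_4))(\rho_j(a_1)-\rho_j(a_2))\,d\lambda=y_{ij}.
\end{equation}

If measure-preserving maps converge in measure, their compositions with a fixed $L^1$ function converge in $L^1$. So we can replace $A,A'$ by time-one maps as in \cite{BG}, and then the coefficients of $y\mapsto h_y$ by smooth functions, while changing the matrix on the left of \eqref{shear} by at most $r_0/2$, uniformly in $|y|\leq r_0$. After this replacement, $\Theta_y=A'\Sigma_yA^{-1}$ is the time-one map of a divergence-free field $w_y(t,x)$. This field is bounded and Lipschitz in $x$, uniformly in $t$ and $y$, and it is continuous in $y$ in the supremum norm.

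Use the nominal drift $\tau^{-1}w_y(t/\tau,x)$ on $[0,\tau]$. It preserves $\lambda$. By \eqref{volt},
\[
G_{ij}(y):=\la\varphi_i,K_\tau\rho_j\ra=\E[\varphi_i(X(\tau))\rho_j(X(0))]+O(\sqrt\tau),\qquad X(0)\sim\lambda .
\]
By Gronwall's lemma, $X(\tau)-\Theta_y(X(0))\to0$ in probability as $\tau\to0$, uniformly in $y$. Both variables have law $\lambda$. Approximating $\varphi_i$ by continuous functions, we see that $|G(y)-y|\leq r_0$ on the ball $|y|\leq r_0$ for small $\tau$. The map $G$ is continuous by \eqref{lin}. Brouwer's theorem, applied to $y\mapsto y-G(y)$, gives a zero of $G$.
\end{proof}

A \emph{periodic regime} is a bounded Markov control together with a nominal law process $\bar m$, both periodic in time with a common period, such that $\bar m(0)$ has a positive $C^1$ density. Stationary regimes are included.

\begin{theorem}[Upper bound without memory]\label{markov}
Assume (A) and $d\geq2$, and restrict the infima defining $V(\theta)$ and $V^N$ to bounded time-periodic Markov controls. Both values still converge to $V_0$ as $\theta,N\to\infty$. If some periodic regime has average cost $V_0$, they are at most $V_0+C/\log\theta$ and $V_0+C/\log N$, for $\theta,N\geq2$.
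\end{theorem}

\begin{proof}
Fix a periodic regime with average cost $\Lambda$. We construct a Markov $\eps$-cycle with mean cost $\Lambda+C/\ell$, where $\ell=\log(1/\eps)$ and the constants depend on the regime.

Let $\Psi$ be the response over one period. Let $\Psi_+$ and $\Psi_-$ be the responses of the transitions from $\lambda$ to $\bar m(0)$ and back. Let $R\geq1$ bound the operator norm of $\Psi$. Since $\Psi$ is compact, the spectral projection $\Pi$ for its eigenvalues of modulus at least $1/(3R)$ has finite rank, and $\Psi^n(1-\Pi)$ has norm at most $C(2R)^{-n}$.

The range of $\Psi_-\Pi$ is spanned by finitely many $\rho_j\in L^1$. On $L^1$, the operator $\Pi\Psi_+$ is determined by finitely many $\varphi_i\in L^\infty$. Lemma \ref{stir} therefore gives a stirring whose response $\Phi$ satisfies
\[
\Pi\,\Psi_+\Phi\Psi_-\,\Pi=0 .
\]
An \emph{excursion} consists of the transition from $\lambda$, then $n$ periods of the regime, then the transition back. A \emph{loop} consists of an excursion, the stirring, and a second excursion. Nominally it leads from $\lambda$ to $\lambda$. Its response is
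\[
\Psi_-\Psi^n(\Psi_+\Phi\Psi_-)\Psi^n\Psi_+ .
\]
Split each factor $\Psi^n$ by means of $\Pi$ and $1-\Pi$. The term containing $\Pi$ twice vanishes, and each of the others has norm at most $CR^n(2R)^{-n}=C2^{-n}$.

Take $n=\lfloor c\ell\rfloor$ with $c$ small. By \eqref{quad}, in an $\eps$-consistent scenario a loop turns a distance $r$ from $\lambda$ into a distance at most $r/4+\eps^{-1/4}(r^2+\eps)$. For small $\eps$ this preserves the bound $r\leq\eps^{2/3}$. By \eqref{lip}, the law then stays within $\eps^{1/3}$ of the nominal one during the loop. The control is Markov and bounded by $C$, so the average cost of a loop is at most $\Lambda+C/\ell$. The reset followed by $\lceil\ell\rceil$ loops is the required cycle.

By Lemma \ref{transfer} and the lower bounds of Theorem \ref{upper}, it remains to show that $\Lambda$ can be made arbitrarily close to $V_0$. Take a plan on $[0,T]$ with cost at most $TV_0+1$, and write it as $dX=\beta(t)dt+dB$. Truncating the process $\beta$ at a high level gives a plan with bounded drift and almost the same cost. Adding to $X$ an independent Gaussian variable of variance $\delta$ changes the cost by at most $C\sqrt\delta\,T$.

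Now use the nominal drift $c_t(x)=\E[\beta(t)|X(t)=x]$. It has the same law process, by uniqueness for the Fokker--Planck equation in the form \eqref{mild}, and no greater cost, by Jensen's inequality. The initial and final densities lie in $P_\delta\cP$. A transition therefore closes the orbit at a cost bounded in terms of $\delta$ alone. Choose first $\delta$ small and then $T$ large.
\end{proof}

\subsection{Sharpness of the logarithm}

\begin{definition}[The Hamiltonian]
For $p\in C^2(\T)$ and $m\in\cP$ put
\[
H(m)=F(m)+\big\la\tfrac12\Delta p+b(m)\cdot\nabla p-\tfrac12|\nabla p|^2,\ m\big\ra .
\]
\end{definition}

The following hypothesis is a strict, stationary form of the sufficient maximum principle.
\begin{description}
\item[(H)] There are $p\in C^2(\T)$ and a law $m^*$ with a positive $C^1$ density such that $m^*$ is invariant for the diffusion with drift $b^*=b(m^*)-\nabla p$, and $m^*$ is the only minimizer of $H$ on $\cP$.
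\end{description}

Assume (H) and put $v=u+\nabla p(X)$. It\^o's formula for $p(X)$ gives, in any scenario,
\begin{equation}\label{ver}
\cC_T=\E\textstyle\int_0^T\{\frac12|v|^2+H(M(t))\}dt+O\big(1+\E\int_0^T\|\mu-M\|dt\big).
\end{equation}
The same identity holds for plans, with error $O(1)$. Hence $V_0=H(m^*)$, and $u=-\nabla p$ is an optimal stationary regime. For $N$ agents, \eqref{ver} holds with $\frac1N\sum|v^i|^2$ and $m^N$ in place of $|v|^2$ and $M$, again with error $O(1)$.

The \emph{excess} on a time interval is, in the two problems respectively,
\[
\textstyle\int\{\frac12\E|v|^2+H(M)-V_0\}dt,\qquad\int\{\frac1{2N}\sum_i|v^i|^2+H(m^N)-V_0\}dt .
\]
By compactness, $|m-m^*|_*\leq\eta/2+C_\eta(H(m)-V_0)$ for each $\eta>0$. So there is $\eta'>0$ with the following property. If the excess on an interval is at most $\eta'$, then
\begin{equation}\label{cheap}
\textstyle\int\E|v|^2dt\leq\eta^2,\qquad\int_n^{n+1}|M(t)-m^*|_*dt\leq\eta\quad\text{on each unit subinterval}.
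\end{equation}
For $N$ agents the same holds pathwise, with $\frac1N\sum|v^i|^2$ and $m^N$.

The linearization at $m^*$ acts on complex test functions by
\[
\mathcal{G}\varphi=\tfrac12\Delta\varphi+b^*\cdot\nabla\varphi+\mathcal{K}\varphi,\qquad
\mathcal{K}\varphi(x)=\big\la\nabla\varphi\cdot b'(m^*)(\delta_x-m^*),\ m^*\big\ra .
\]
The operator $\mathcal{G}-\frac12\Delta$ maps $C^1$ to $C^0$ and $C^2$ to $C^1$. By Duhamel's formula, $\mathcal{G}$ generates a semigroup $S_t$ on $C^1$ with $\|S_t\varphi\|_{C^2}\leq Ct^{-1/2}\|\varphi\|_{C^1}$ for $0<t\leq1$. In particular $S_t$ is compact. We call $m^*$ \emph{unstable} if $\mathcal{G}$ has an eigenvalue with positive real part. We call it \emph{stable} if every eigenvalue with a nonconstant eigenfunction has negative real part. The nonlinear remainder is
\[
R(m,\varphi)=\la\nabla\varphi\cdot(b(m)-b(m^*)),m\ra-\la\nabla\varphi\cdot b'(m^*)(m-m^*),m^*\ra .
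\]

Suppose that $\mathcal{G}\psi=z\psi$, with $\psi\in C^2$, $\psi\neq0$ and $\operatorname{Re}z>0$. Then $\mathcal{K}\psi\neq0$, since a Markov generator has no such eigenvalue. Fix $\gamma\in(0,\frac12\operatorname{Re}z)$ such that no eigenvalue of $S_1$ has modulus $e^\gamma$.

The next lemma is a Lyapunov--Perron argument for standard deviations. It says that a process which stays near $m^*$ under weak control cannot have been pushed in the unstable direction.

\begin{lemma}\label{perron}
Let $0<\eps<1$ and $T=\lceil\gamma^{-1}\log(1/\eps)\rceil$. Let $m(t)$, $0\leq t\leq T$, be a random $\cP$-valued process with $m(0)$ deterministic, and put $\sigma_t=\sd(m(t))$. Suppose that for all integers $0\leq n<T$, all $t\in[n,n+1]$ and all $\varphi\in C^1$, with $\varphi_s=S_{t-s}\varphi$,
\begin{equation}\label{duh}
\la\varphi,m(t)\ra=\la\varphi_n,m(n)\ra+\textstyle\int_n^tR(m(s),\varphi_s)ds+A_{n,t}(\varphi)+W_{n,t}(\varphi).
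\end{equation}
Suppose also that, for some constant $C_0$,
\begin{description}
\item[(i)] $\int_n^{n+1}|m(s)-m^*|_*ds\leq\eta$ almost surely;
\item[(ii)] $\sd A_{n,t}(\varphi)\leq C_0\eta\,\{\eps+(\int_0^t\sigma_s^2ds)^{1/2}\}\|\varphi\|_{C^1}$;
\item[(iii)] $\sd W_{n,t}(\varphi)\leq C_0\eps\|\varphi\|_{C^1}$.
\end{description}
If $\eta$ is small enough, depending only on the model and $C_0$, then
\[
Y:=\textstyle\sum_{n<T}e^{-z(n+1)}W_{n,n+1}(\psi)\quad\text{satisfies}\quad\sd(Y)\leq C(\eta^{1/4}+\eps)\eps .
\]
\end{lemma}

\begin{proof}
Write $\bar m=\E m$ and $\rho=m-\bar m$. Then
\begin{align*}
R(m,\varphi)-R(\bar m,\varphi)={}&\la\nabla\varphi\cdot(b(\bar m)-b(m^*)),\rho\ra+\la\nabla\varphi\cdot(b(m)-b(\bar m)),m-m^*\ra\\
&+\la\nabla\varphi\cdot(b(m)-b(\bar m)-b'(m^*)\rho),m^*\ra .
\end{align*}
Let $\|\varphi\|_{C^1}\leq1$ and $h_s=|m(s)-m^*|_*+|\bar m(s)-m^*|_*$. The test function in the first term is deterministic, and \eqref{hs} applies to the other two terms. Thus
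\[
|R(m(s),\varphi_s)-R(\bar m(s),\varphi_s)|\leq(t-s)^{-1/2}h_s\zeta_s,\qquad\E\zeta_s^2\leq C\sigma_s^2 .
\]
We have $h\leq4$, and $\int_n^{n+1}h\,ds\leq2\eta$ by (i). Splitting at $t-s=\eta$ gives $\int_n^t(t-s)^{-1/2}h_s^2ds\leq C\sqrt\eta$ almost surely. By the Cauchy--Schwarz inequality, the integral in \eqref{duh} has standard deviation at most $C\eta^{1/4}\sup_{[n,t]}\sigma$.

Put $\bar\sigma=\sup_{t\leq T}e^{-\gamma t}\sigma_t$ and $\Gamma=\eps+\eta^{1/4}\bar\sigma$. Let $f_{n,t}(\varphi)$ be the sum of the last three terms of \eqref{duh}. For $\|\varphi\|_{C^1}\leq1$ we have shown that
\begin{equation}\label{force}
\sd\big(f_{n,t}(\varphi)-W_{n,t}(\varphi)\big)\leq C\eta^{1/4}(\eps+\bar\sigma)e^{\gamma n},\qquad\sd f_{n,t}(\varphi)\leq C\Gamma e^{\gamma n}.
\end{equation}

By the choice of $\gamma$, there are an invariant splitting $C^1=E_-\oplus E_+$ and $\iota>0$ such that $\|S_1^k\|\leq Ce^{(\gamma-\iota)k}$ on $E_-$ and $\|S_1^{-k}\|\leq Ce^{-(\gamma+\iota)k}$ on $E_+$. Iterating \eqref{duh} forwards and backwards gives
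\begin{align*}
\la\varphi,m(n)\ra&=\la S_1^n\varphi,m(0)\ra+\textstyle\sum_{k<n}f_{k,k+1}(S_1^{n-1-k}\varphi),&&\varphi\in E_-,\\
\la\varphi,m(n)\ra&=\la S_1^{n-T}\varphi,m(T)\ra-\textstyle\sum_{n\leq k<T}f_{k,k+1}(S_1^{n-1-k}\varphi),&&\varphi\in E_+.
\end{align*}
Since $\sigma_0=0$, $\sigma_T\leq1$ and $e^{-\gamma T}\leq\eps$, it follows that $\sigma_n\leq C\Gamma e^{\gamma n}$. By \eqref{duh} the same bound holds between integers. Hence $\bar\sigma\leq C\eps+C\eta^{1/4}\bar\sigma$, and $\bar\sigma\leq C\eps$ for small $\eta$. Finally,
\[
e^{-zT}\la\psi,m(T)\ra=\la\psi,m(0)\ra+\textstyle\sum_{n<T}e^{-z(n+1)}f_{n,n+1}(\psi).
\]
The left side is $O(\eps^2)$, and the first bound in \eqref{force} completes the proof.
\end{proof}

\begin{theorem}[Dichotomy]\label{lower}
Assume (A) and (H). Then $V_0\leq V^N_c\leq V_0+CN^{-1/2}$. Moreover, for large $\theta$ and $N$:
\begin{description}
\item[(a)] If $m^*$ is stable, then $V(\theta)\leq V_0+\theta^{-c}$ and $V^N\leq V_0+N^{-c}$.
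\item[(b)] If $m^*$ is unstable, then
\[
\frac c{\log\theta}\leq V(\theta)-V_0\leq\frac C{\log\theta},\qquad\frac c{\log N}\leq V^N-V_0\leq\frac C{\log N}.
\]
\end{description}
\end{theorem}

\begin{proof}
The bound $V^N_c\geq V_0$ follows from \eqref{ver}. The centralized controls $u^i=b^*(X^i)-b(X^i,m^N)$ make the agents independent ergodic diffusions with invariant law $m^*$. Then $\limsup_t\E\|m^N(t)-m^*\|^2\leq C/N$, and the long-run cost is $V_0+O(N^{-1/2})$.

(a) The response of the stationary regime satisfies $\la\varphi,K_t\rho\ra=\la S_t\varphi,\rho\ra$, by \eqref{lin}. The compact semigroup $S_t$ decays exponentially on the invariant subspace $\la\varphi,m^*\ra=0$. So all eigenvalues of the compact operator $K_1$ have modulus less than $1$, and some $K_{n_0}$ has norm at most $1/4$. Perform the reset and the transition to $m^*$, and then use $u=-\nabla p$ until time $L=1/\eps$. By Lemma \ref{resp}, applied on successive intervals of length $n_0$, the law stays within $C\eps$ of $m^*$. This is an $\eps$-cycle with mean cost $V_0+C\eps\log(1/\eps)$. Apply Lemma \ref{transfer}.

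(b) The upper bounds are in Theorem \ref{upper}. For the lower bounds we cut time into intervals of the length $T$ of Lemma \ref{perron}, and show that each carries a fixed excess. We measure time from the start of the interval. The number $\eta$ will be small and independent of $\eps$ and of the controls, and $\eta'$ is as in \eqref{cheap}.

\emph{The model uncertainty problem.} Fix a control, let $\eps=1/\theta$, and choose $x_0$ with $\mathcal{K}\psi(x_0)\neq0$. Suppose that $\mu$ has been chosen before the present interval. Consider the two continuations
\[
\mu^j(t)=M^j(t)+j\eps\mathbf{1}_{[0,1]}(t)(\delta_{x_0}-M^j(t)),\qquad j=0,1 .
\]
We claim that one of them has excess greater than $\eta'$. Suppose not, and let $m=M^j$, where $j$ is a fair coin. It\^o's formula gives \eqref{duh} with
\[
A_{n,t}(\varphi)=\E^j\!\int_n^t\nabla\varphi_s(X(s))\cdot v(s,X)\,ds,\qquad
W_{n,t}(\varphi)=\int_n^t\la\nabla\varphi_s\cdot(b(\mu^j)-b(M^j)),M^j\ra ds .
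\]
Condition (i) follows from \eqref{cheap}, and (iii) is clear. The two values of $A_{n,t}(\varphi)$ are expectations of the same path functional, whose second moments are at most $C\eta^2\|\varphi\|_{C^1}^2$ by \eqref{cheap}. The scenarios agree before the interval, so in Lemma \ref{hell} we have $D^2\leq C(\eps^2+\int_0^t\sigma_s^2ds)$. That lemma gives (ii).

Now $Y=0$ for $j=0$. For $j=1$, (A) and \eqref{cheap} give
\[
Y=\eps\Big\{\frac{1-e^{-z}}z\,\mathcal{K}\psi(x_0)+O(\eta+\eps)\Big\}.
\]
Thus $\sd(Y)\geq c\eps$, which contradicts Lemma \ref{perron} for small $\eta$ and $\eps$. This proves the claim. The opponent chooses such a continuation on every interval. By \eqref{ver}, the long-run payoff is at least $V_0+\eta'/T-C\eps-C\theta\eps^2\geq V_0+c/\log\theta$.

\emph{The $N$-agent problem.} Fix controls and let $\eps=N^{-1/2}$. Let $P$ be the conditional law of the paths on the present interval, given the whole past. Under $P$ the initial states are deterministic, and each $v^i$ is a function of the path $X^i$ alone. Let $G$ be the event that the excess is at most $\eta'$. We claim that $P(G)<1-\eta$.

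Suppose not, and put $Q=P(\cdot\,|G)$. We apply Lemma \ref{perron} to $m=m^N$ under $Q$. It\^o's formula gives \eqref{duh} with
\[
A_{n,t}(\varphi)=\frac1N\sum_i\xi_i,\quad\xi_i=\int_n^t\nabla\varphi_s(X^i)\cdot v^i\,ds,\quad
W_{n,t}(\varphi)=\frac1N\sum_i\int_n^t\nabla\varphi_s(X^i)\cdot dB^i .
\]
Condition (i) follows from \eqref{cheap}, and (iii) from the It\^o isometry and $Q\leq2P$.

To prove (ii), we may take $\varphi$ real with $\|\varphi\|_{C^1}\leq1$. Restrict all path laws to $[0,t]$. Let $P^0$ be the law of the system in which $m^N$ is replaced in the drift by $\E_Qm^N$. This is a product measure, because the controls are decentralized. Let $Q^0$ be the product of the $N$ marginals of $Q$. Since $\Ent(Q|P)\leq\log2$, (E1), (E2) and \eqref{hs} give
\[
\Ent(Q|Q^0)\leq\Ent(Q|P^0)\leq C\big(1+N\textstyle\int_0^t\sigma_s^2ds\big).
\]
Take a second copy $(\xi_i')$ of $(\xi_i)$, and put
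\[
Z=\textstyle\sum_i(\xi_i-\xi_i')\big/\big(\sum_i(\xi_i-\xi_i')^2\big)^{1/2},\qquad 0/0=0 .
\]
Under $Q^0\otimes Q^0$ the differences are independent and symmetric. Given their absolute values, $Z$ is a normalized sum of random signs. Hence $\E e^{sZ}\leq e^{s^2/2}$ for all real $s$, and so $\E e^{Z^2/4}\leq\sqrt2$. The entropy inequality gives
\[
\E_{Q\otimes Q}Z^2\leq8\Ent(Q|Q^0)+2\log2 .
\]
By \eqref{cheap}, $\sum_i(\xi_i-\xi_i')^2\leq CN\eta^2$ holds $Q\otimes Q$-almost surely. Therefore, under $Q$,
\[
\sd(A_{n,t}(\varphi))^2\leq C\eta^2N^{-1}\,\E_{Q\otimes Q}Z^2\leq C\eta^2\big(\eps^2+\textstyle\int_0^t\sigma_s^2ds\big),
\]
which is (ii).

In this case $Y=\frac1N\sum_i\int_0^Te^{-zs}\nabla\psi(X^i)\cdot dB^i$. We have $\E_PY=0$, and $\E_P|Y|^4\leq C\eps^4$ by the Burkholder--Davis--Gundy inequality. By (i) with $n=0$,
\[
\E_P|Y|^2\geq c\eps^2\,(\la|\nabla\psi|^2,m^*\ra-C\eta)\geq c\eps^2 .
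\]
Since $P(G^c)\leq\eta$, the Cauchy--Schwarz inequality gives $\E_Q|Y|^2\geq(c-C\sqrt\eta)\eps^2$ and $|\E_QY|\leq C\sqrt\eta\,\eps$. So $\sd(Y)\geq c\eps$ under $Q$, which contradicts Lemma \ref{perron} for small $\eta$ and large $N$.

The claim follows, and each interval has expected excess at least $\eta\eta'$. By \eqref{ver}, $V^N\geq V_0+\eta\eta'/T\geq V_0+c/\log N$.
\end{proof}

\section{Optimal desynchronization of oscillators under uncertainty}

Consider the controlled Kuramoto dynamics
\[
dX_j(t)=\Big[\kappa\int_\T\sin(y_j-X_j(t))\,\mu(t)(dy)+u_j(t,X)\Big]dt+dB_j(t),\qquad j=1,\dots,d,
\]
with coupling strength $\kappa\geq0$. We want to keep the phases spread out, so we take $F(m)=\|m-\lambda\|^2$.

Assumption (A) holds, and $b(\lambda)=0$. With $p=0$ the Hamiltonian is $H=F$. Hence (H) holds with $m^*=\lambda$, and $V_0=0$ for every $\kappa$. Without uncertainty, desynchronization costs nothing in the long run.

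The linearization is diagonal in the Fourier basis:
\[
\mathcal{G}e^{ik\cdot x}=\tfrac12\big(\kappa\mathbf{1}_{|k|=1}-|k|^2\big)e^{ik\cdot x}.
\]
So $\lambda$ is stable for $\kappa<1$ and unstable for $\kappa>1$. Theorems \ref{markov} and \ref{lower} give the following result.

\begin{theorem}
In this model $V^N_c\leq CN^{-1/2}$ for every $\kappa$. If $\kappa<1$, then $V(\theta)$ and $V^N$ tend to zero at least polynomially. If $\kappa>1$, then for large $\theta$ and $N$
\[
\frac c{\log\theta}\leq V(\theta)\leq\frac C{\log\theta},\qquad\frac c{\log N}\leq V^N\leq\frac C{\log N}.
\]
For $d\geq2$ these orders are attained by time-periodic Markov controls.
\end{theorem}

\section{Appendix}

We prove Lemma \ref{finite}. Let $n=\lceil N^{1/(d+5)}\rceil$ and cut $\T$ into $n^d$ equal cubes. Let $\Xi$ record the number of agents in each cube at each time $j/n^2\leq L$. Its Shannon entropy is at most
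\[
(n^2L+1)\,n^d\log(N+1)\leq CNLn^{-2}.
\]
Let $\hat m(t)$ be the empirical measure at the last such time before $t$, with each agent moved to the centre of its cube. This is a function of $\Xi$. Conditional expectation is an orthogonal projection in $L^2(\Omega;\mathcal{M})$, and $x\mapsto\delta_x$ is Lipschitz. Therefore
\begin{equation}\label{proj}
\E\int_0^L\|m^N-M^\Xi\|^2dt\leq\E\int_0^L\|m^N-\hat m\|^2dt\leq Cn^{-2}\Big(L+\E\int_0^L|u^I|^2dt\Big).
\end{equation}

The measure $P(\cdot\,|\Xi=\xi)$ has entropy $-\log P(\Xi=\xi)$ relative to $P$. By (E1), under this measure $B^i=\tilde B^i+\int\gamma^idt$, with independent Brownian motions $\tilde B^i$. Averaging over $\xi$, we see that $\E\sum_i\int_0^L|\gamma^i|^2dt$ is at most twice the Shannon entropy of $\Xi$. Hence
\begin{equation}\label{gam}
\E\int_0^L|\gamma^I|^2dt\leq CLn^{-2}.
\end{equation}
Adjoin $I$ to the initial $\sigma$-algebra. Conditionally on $\Xi$, the process $X^I$ has law process $M^\Xi$ and solves the stated equation with $\tilde B=\tilde B^I$ and
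\[
w=\gamma^I+b(X^I,m^N)-b(X^I,M^\Xi).
\]
The required estimate follows from \eqref{proj} and \eqref{gam}.\hfill$\square$

\end{document}
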